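# Exact Wasserstein Rates and Critical Moments for Stochastic Approximation with Polynomially Ergodic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** For which $p$ does the normalized error of stochastic approximation approach its Gaussian limit in the Wasserstein-$p$ distance, and how fast? We answer both questions for nonlinear recursions with an exponentially stable mean flow, driven by a Markov chain whose regeneration time has only $\beta>2$ moments. Neither a moment bound for the iterates nor a rate in the central limit theorem for the noise is assumed. With step size $\gamma_1/k$, the last iterate has rate exponent
$$\min\Big\{\frac12,\ \frac{\beta-2}{2p},\ \frac{\beta-1}{p}-\frac12,\ \frac\beta p-\frac12-\kappa\gamma_1\Big\},$$
where $\kappa$ bounds the rate at which the noisy updates can expand. This worst-case exponent is attained on every chain whose regeneration time has tail index $\beta$. We also find the exact exponent of the Polyak–Ruppert average when $\kappa=0$. When $\kappa>0$, even the first absolute moment of the average can diverge.

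## 1 Introduction

Consider the stochastic approximation (SA) recursion
$$x_{k+1}=x_k-\gamma_kF(x_k,\xi_k),\qquad k\ge1,\tag{1}$$
in $\mathbb R^d$. Here $\{\xi_k\}$ is a Markov chain with stationary law $\pi$, and the goal is to find the zero $x^*$ of $\bar F(x)=\int F(x,\xi)\,\pi(d\xi)$. With $\bar n=\lfloor n/2\rfloor$, the normalized errors of the last iterate and of the Polyak–Ruppert (PR) average are
$$y_n=\frac{x_n-x^*}{\sqrt{\gamma_n}},\qquad \bar y_n=\frac1{\sqrt{n-\bar n}}\sum_{k=\bar n+1}^n(x_k-x^*).$$
Their classical limits are Gaussian laws $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\bar\Sigma)$. A bound in the Wasserstein distance $\mathcal W_p$ turns such a limit into finite-sample statements about moments and confidence levels.

### 1.1 Last Iterate

Kong and Srikant [1] bound $\mathcal W_p(y_n,\mathcal N(0,\Sigma))$ given two inputs: a uniform moment bound for $y_n$, of order $2p$ in the nonlinear case, and a quantitative central limit theorem (CLT) for the noise. They verify these inputs in three special settings. Zhang and Xie [2] prove the second input with the optimal rate for uniformly ergodic chains, and keep the first as a hypothesis.

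Both papers require geometric ergodicity, which excludes, for example, queues with power-law traffic. They also leave open which values of $p$ are really attainable.

**Contributions.** We replace both inputs by one condition on the chain: its regeneration time $\tau$ satisfies $\mathbb E\tau^\beta<\infty$ for some $\beta>2$. For $\gamma_k=\gamma_1/k$, we prove that the worst-case distance has order $n^{-r(p)+o(1)}$, where
$$r(p)=\min\Big\{\frac12,\ \frac{\beta-2}{2p},\ \frac{\beta-1}{p}-\frac12,\ \frac\beta p-\frac12-\kappa\gamma_1\Big\}.\tag{2}$$
The four terms come, in order, from:

1. the usual second-order correction to the CLT;
2. one excursion of the chain of length about $\sqrt n$;
3. one late excursion of length comparable to $n$;
4. a first excursion that lasts until time $n$, during which the iterates expand.

Thus $r(p)=1/2$ exactly when $\beta\ge\max\{p+2,\ p(1+\kappa\gamma_1)\}$. The critical order is
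$$p_*=\min\Big\{2(\beta-1),\ \frac{2\beta}{1+2\kappa\gamma_1}\Big\}.\tag{3}$$
Below $p_*$ there is convergence in $\mathcal W_p$. Above it, even the $p$th moment can be unbounded. In particular, moments of order $2p$ are not needed.

### 1.2 Polyak–Ruppert Average

For $\gamma_k=\gamma_1k^{-a}$ with $1/2<a<1$ and $\kappa=0$, the exact exponent is
$$\bar r(p)=\min\Big\{a-\frac12,\ 1-a,\ \frac{\beta-2}{2p},\ \frac{\beta-1}p-\frac12\Big\}.\tag{4}$$
For any $\kappa>0$ and any finite $\beta$, the distance $\mathcal W_1$ can grow like $\exp(cn^{1-a})$. So under slow mixing, the larger steps used for averaging can destroy guarantees that the harmonic step size retains.

### 1.3 Applications and High Probability Bounds

Section 4 treats finite-state SA and temporal-difference (TD) learning on a queue with heavy-tailed arrivals. For $\kappa=0$, we also obtain a Fuk–Nagaev inequality, valid at every confidence level, whose leading term is the Gaussian tail bound. Table 1 compares the Markovian results for the last iterate.

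| Source | Chain and recursion | Moments of $y_n$ | Orders | Rate |
|---|---|---|---|---|
| [1] | finite, nonlinear | order 2, from [3] | $p=1$ | $n^{-1/2}$ |
| [1] | geometric, linear, bounded Poisson solutions | proved | $p\ge1$ | $n^{-1/6}$ |
| [2] | uniformly ergodic, nonlinear | order $2p$ assumed | $p\ge2$ | $n^{-1/2}$ |
| This paper | $\mathbb E\tau^\beta<\infty$, nonlinear | proved | $p\ge1$ | exponent $r(p)$, sharp |

*Table 1. Wasserstein bounds for the last iterate with $\gamma_k=\gamma_1/k$.*

Unlike the general theorems of [1, 2], ours require an atom and bounded $F(x^*,\cdot)$. We do not track how the constants depend on $p$ or $d$.

### 1.4 Related Work

Borkar et al. [3] and Durmus et al. [4] prove moment bounds for Markovian SA under multiplicative drift conditions. Both give counterexamples based on long excursions. Our example for the fourth term in (2) adapts the constant-step renewal example of [4]. A worst-case growth rate like $\kappa$ appears in the concentration theory of Chen, Maguluri and Zubeldia [5]. We compare iterates with the mean flow over fixed time windows, as in the Borkar–Meyn method used in [3]. Haque et al. [6] give $\mathcal W_1$ bounds for SA with martingale noise.

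For independent sums, the exponent $(\beta-2)/(2p)$ and the role of $p+2$ moments are known from Rio [7], Bobkov [8] and Bonis [9]. The moment threshold $2(\beta-1)$ is known for ergodic sums of slowly mixing dynamical systems [10]. Recent $\mathcal W_p$ bounds for martingales and geometrically ergodic chains appear in [11, 12].

Our CLT uses Lindeberg's method with Gaussian smoothing from future increments, as in Bolthausen [13] and Röllin [14]. We combine it with a duality lemma that plays the role of Rio's one-dimensional comparison between transport and smooth metrics [7].

**Organization.** Section 2 gives the assumptions, Section 3 the results, and Section 4 the applications. The proofs are in Appendices A–D.

## 2 Formulation

**Assumption 1.** The step size is $\gamma_k=\gamma_1k^{-a}$ with $\gamma_1>0$, where (i) $a=1$ for the last iterate, and (ii) $a\in(1/2,1)$ for the PR average.

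**Notation.** We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_p$ for the $L_p$ norm, and $t_k=\sum_{i<k}\gamma_i$. The vector $z$ is standard Gaussian and independent of everything else. The distance $\mathcal W_p(X,Y)$ is the infimum of $\|X-Y\|_p$ over couplings. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the model and on moment orders, but never on time indices.

### 2.1 Noise Model

An *atom* is a set $\mathcal C$ of states that share the same transition law.

**Assumption 2.** The chain starts at $\xi_0\in\mathcal C$ for an atom $\mathcal C$. The return time $\tau=\min\{k\ge1:\xi_k\in\mathcal C\}$ satisfies $\mathbb E\tau^\beta<\infty$ for some $\beta>2$.

On a countable space, the initial state can serve as the atom. Aperiodicity is not needed. The sequence $\xi_1,\xi_2,\dots$ is a concatenation of i.i.d. copies of the *cycle* $(\xi_1,\dots,\xi_\tau)$. With $\mu=\mathbb E\tau$, we have $\pi(g)=\mu^{-1}\mathbb E\sum_{k=1}^\tau g(\xi_k)$. Define
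$$f(\xi)=-F(x^*,\xi),\qquad S=\sum_{k=1}^\tau f(\xi_k),\qquad \Gamma=\mu^{-1}\mathbb E[SS^\top].$$

### 2.2 Stability and System Properties

**Assumption 3.** The point $x_1$ is deterministic. Each $F(\cdot,\xi)$ is $L$-Lipschitz, $|f|\le L$, and $\Gamma\succ0$. For some matrix $A$,
$$\bar F(x)=A(x-x^*)+O(|x-x^*|^2)\qquad\text{as }x\to x^*.$$

**Assumption 4.** The flow $\Phi_t$ of $\dot x=-\bar F(x)$ satisfies $|\Phi_t(x)-x^*|\le C_ee^{-\rho t}|x-x^*|$ for some $\rho>0$ and all $x$ and $t\ge0$. If $a=1$, then $\rho\gamma_1>1$.

We call $\kappa\ge0$ an *expansion rate* if, almost surely,
$$1+|x_n-x^*|\le Ce^{\kappa(t_n-t_k)}(1+|x_k-x^*|)\qquad\text{for all }k\le n.\tag{5}$$
The value $\kappa=L$ always works. The value $\kappa=0$ works exactly when the iterates have a deterministic bound.

We consider two settings:

- **(L):** Assumptions 1(i) and 2–4 hold, and $\kappa$ is any expansion rate.
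- **(PR):** Assumptions 1(ii) and 2–4 hold, and $\kappa=0$.

The limiting covariances are given by $A\Sigma+\Sigma A^\top-\Sigma/\gamma_1=\Gamma$ and $\bar\Sigma=A^{-1}\Gamma A^{-\top}$.

## 3 Main Results

Fix $p\ge1$ and put
$$\alpha=p\kappa\gamma_1,\qquad \Lambda_n=n^{-\beta}\sum_{k=1}^n(n/k)^\alpha,\qquad \varepsilon_n=\sqrt n\,\gamma_n+n^{-\frac{\beta-2}{2p}}+\sqrt n\,\Lambda_n^{1/p}.$$
The order of $\Lambda_n$ is $n^{1-\beta}$ if $\alpha<1$, $n^{1-\beta}\log(en)$ if $\alpha=1$, and $n^{\alpha-\beta}$ if $\alpha>1$.

### 3.1 Moment Bounds and Error Decomposition

The linearization error is quadratic near $x^*$ but only linear far from it. The next bound has the same shape, which is how we avoid moments of order $2p$.

**Proposition 1.** In setting (L), for $q\in\{p,2p\}$,
$$\mathbb E\big[|x_n-x^*|^p\wedge|x_n-x^*|^q\big]\lesssim n^{-q/2}+\Lambda_n.$$

Let $\Pi_{k,n}=\prod_{i=k}^{n-1}(I-\gamma_iA)$ and $h(x,\xi)=F(x,\xi)-F(x^*,\xi)-A(x-x^*)$. Solving (1) expresses each of $y_n$ and $\bar y_n$ as
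$$\iota_n+\sum_{k<n}D_kf(\xi_k)-\sum_{k<n}D_kh(x_k,\xi_k).\tag{6}$$
Here $\iota_n$ is the deterministic contribution of $x_1$. The weights depend on $n$ and are, respectively,
$$D_k=\frac{\gamma_k}{\sqrt{\gamma_n}}\Pi_{k+1,n},\qquad D_k=\frac{\gamma_k}{\sqrt{n-\bar n}}\sum_{i=(k\vee\bar n)+1}^n\Pi_{k+1,i}.\tag{7}$$

**Lemma 2.** Assume (PR), or assume (L) with $\sup_nn^{p/2}\Lambda_n<\infty$. Then
$$\Big\|\sum_{k<n}D_kh(x_k,\xi_k)\Big\|_p\lesssim\varepsilon_n.$$

### 3.2 Gaussian Approximation of the Noise

For deterministic matrices $D_1,\dots,D_{n-1}$, set
$$\Sigma_n=\sum_{k<n}D_k\Gamma D_k^\top,\qquad V=\sum_{k\le n-2}|D_{k+1}-D_k|.$$

**Proposition 3.** Suppose Assumption 2 holds, $f$ is bounded and $\pi(f)=0$. Suppose there is a positive nonincreasing sequence $w_j\le Cn^{-1/2}$ such that
$$|D_j|\le w_j,\qquad \sum_{k=j}^{n-1}D_k\Gamma D_k^\top\succeq c\,w_j^2(n-j)I\qquad(j<n).\tag{8}$$
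Then
$$\mathcal W_p\Big(\sum_{k<n}D_kf(\xi_k),\,\mathcal N(0,\Sigma_n)\Big)\lesssim V+\frac{\log n}{\sqrt n}+n^{-\frac{\beta-2}{2p}}+n^{\frac12-\frac{\beta-1}p}.$$
The logarithm can be omitted if also
$$D_k\Gamma D_k^\top\succeq cI/n\qquad(n/4\le k<n).\tag{9}$$

**Lemma 4.** For large $n$, the weights (7) satisfy (8), and $|\iota_n|\lesssim n^{-1/2}$. For some $\delta_0>0$,
$$|D_k|\lesssim n^{-1/2}(k/n)^{\delta_0},\qquad |D_{k+1}-D_k|\lesssim\gamma_kn^{-1/2}(k/n)^{\delta_0}.\tag{10}$$
In setting (L), condition (9) holds and $|\Sigma_n-\Sigma|\lesssim1/n$. In setting (PR), $|\Sigma_n-\bar\Sigma|\lesssim1/(n\gamma_n)$.

### 3.3 Finite-Sample Wasserstein-$p$ Bounds

**Theorem 5 (last iterate).** In setting (L), for all $p\ge1$ and $n\ge2$,
$$\mathcal W_p\big(y_n,\mathcal N(0,\Sigma)\big)\lesssim n^{-1/2}+n^{-\frac{\beta-2}{2p}}+\sqrt n\,\Lambda_n^{1/p}.$$
The right side is $O(n^{-r(p)})$, except that its last term carries a factor $(\log n)^{1/p}$ when $p\kappa\gamma_1=1$.

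**Theorem 6 (PR average).** In setting (PR), for all $p\ge1$ and $n\ge2$,
$$\mathcal W_p\big(\bar y_n,\mathcal N(0,\bar\Sigma)\big)\lesssim n^{-\bar r(p)}.$$

The next theorem shows that these exponents are sharp on every chain with the given tail index.

**Theorem 7 (sharpness).** Take any chain started in an atom, with $\mathbb P(\tau>m)=m^{-\beta+o(1)}$ for some $\beta>2$. Fix $p\ge1$, $\rho>0$ and a step size, with $\rho\gamma_1>1$ if $a=1$. In each case below, there is a scalar recursion satisfying Assumptions 3 and 4, with expansion rate $\kappa$, for which the stated conclusion holds.

1. If $a=1$ and $\kappa\ge0$, then $\mathcal W_p(y_n,\mathcal N(0,\Sigma))=n^{-r(p)+o(1)}$.
2. If $1/2<a<1$ and $\kappa=0$, then $\mathcal W_p(\bar y_n,\mathcal N(0,\bar\Sigma))=n^{-\bar r(p)+o(1)}$.
3. If $1/2<a<1$ and $\kappa>0$, then $\mathcal W_1(\bar y_n,\mathcal N(0,\bar\Sigma))\ge\exp(cn^{1-a})$ for large $n$.

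### 3.4 Confidence Inequalities and Moments

Let $\mathcal G_\Sigma(\delta)=\mathbb E|\Sigma^{1/2}z|+\sqrt{2|\Sigma|\log(1/\delta)}$. Gaussian concentration gives $\mathbb P(|\Sigma^{1/2}z|>\mathcal G_\Sigma(\delta))\le\delta$. Following [1], we apply Markov's inequality to an optimal coupling.

**Corollary 8.** In setting (L), for every $n\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$|y_n|\le\mathcal G_\Sigma(\delta/2)+C\varepsilon_n\delta^{-1/p}.$$
The constant does not depend on $\delta$. If $\kappa=0$, the choice $p=\beta$ makes the correction $Cn^{-1/2}(n/\delta)^{1/\beta}$.

Moments are controlled by $\big|\|y_n\|_p-\|\Sigma^{1/2}z\|_p\big|\le\mathcal W_p\le\|y_n\|_p+C$. So all absolute moments of order $1\le p<p_*$ converge to their Gaussian values. For $p>p_*$, Theorem 7 gives $\|y_n\|_p\to\infty$. Hence (3) is also the exact worst-case boundary for the moment threshold condition of [1].

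## 4 Applications

### 4.1 Nonlinear Stochastic Approximation on a Finite Chain

For a finite irreducible chain, Assumption 2 holds with every $\beta$. Under Assumptions 3 and 4, Theorem 5 gives
$$\mathcal W_p(y_n,\mathcal N(0,\Sigma))=O(n^{-1/2})\qquad\text{for every }p\ge1.$$

The wireless scheduling example of [1] has $F(x,\xi)=\rho x+O(1)$, where $\rho$ is the ridge parameter, and its objective is $\rho$-strongly convex. Thus $\kappa=0$. If $\Gamma\succ0$, the average with $a=3/4$ has rate $n^{-1/4}$ for every $p$. The corresponding bounds in [1] are for $p=1$.

### 4.2 TD Learning on a Queue with Heavy-Tailed Arrivals

Let $Q_0=0$ and $Q_k=(Q_{k-1}+U_k-1)_+$. The arrivals $U_k$ are i.i.d. nonnegative integers with $\mathbb EU_1<1$ and $\mathbb EU_1^\beta<\infty$. The chain $\xi_k=(Q_{k-1},Q_k)$ has the atom $\{Q_k=0\}$, and $\mathbb E\tau^\beta<\infty$ by the moment theorem for first passage times [15, Chapter 3].

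Take features $|\phi|\le1$, a bounded reward $g$, and a discount $\lambda\in(0,1)$. TD(0) uses
$$F(x,(Q,Q'))=\phi(Q)\big[(\phi(Q)-\lambda\phi(Q'))^\top x-g(Q)\big].$$
Its random matrix $M=\phi(\phi-\lambda\phi')^\top$ satisfies $v^\top Mv\ge-\lambda^2|v|^2/4$. Hence $|I-\gamma M|\le1+\gamma\lambda^2/4+2\gamma^2$, and $\kappa=\lambda^2/4$ is an expansion rate. Cauchy–Schwarz and stationarity show that we may take $\rho$ to be $1-\lambda$ times the least eigenvalue of $\pi(\phi\phi^\top)$.

Suppose $\rho\gamma_1>1$ and $\Gamma\succ0$. Then unprojected TD(0) attains the rate $n^{-1/2}$ in $\mathcal W_p$ whenever
$$\beta\ge\max\{p+2,\ p(1+\gamma_1\lambda^2/4)\}.$$

## 5 Conclusion

Under the stability assumptions above, the worst-case Wasserstein exponent of SA is determined by the tail of the regeneration time, the expansion rate and the step size. We have identified it for both standard outputs. Unbounded noise at the root and chains without an atom are not covered. Neither is averaging with $\kappa>0$ on rapidly mixing chains.

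## Appendix A. Supplement to Section 3

From now on $x^*=0$. By Assumption 3, $|\bar F(x)-Ax|\lesssim|x|\wedge|x|^2$ for all $x$. In both settings, (5) gives
$$1+|x_n|\lesssim(n/k)^{\kappa\gamma_1}(1+|x_k|),\qquad k\le n.\tag{11}$$
Each $x_n$ is therefore bounded, so it suffices to prove the results for large $n$.

### A.1 Cycles indexed by time

Attach an independent cycle $\omega_j$, of length $\tau_j$, to each time $j\ge1$. Define
$$R_1=0,\qquad I_k=\mathbf 1\{R_k=0\},\qquad R_{k+1}=R_k-1+I_k\tau_k.\tag{12}$$
When $I_j=1$, set $(\xi_j,\dots,\xi_{j+\tau_j-1})=\omega_j$. This constructs the chain, and $R_k$ is the waiting time until the next cycle starts.

Let $\mathcal H_k=\sigma(\omega_j:j<k)$. Then $x_k$, $R_k$ and $I_k$ are $\mathcal H_k$-measurable, while $\omega_k$ is independent of $\mathcal H_k$. The sum of a $\pi$-centered function over a cycle has mean zero.

If $R_s>0$, exactly one $j<s$ has $I_j=1$ and $\tau_j=R_s+s-j$. Summing over $j$ gives
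$$\mathbb E(R_s\wedge s)^q\le\mathbb E(\tau\wedge s)^{q+1}\lesssim1+s^{q+1-\beta},\qquad \mathbb ER_s^q\le\mathbb E\tau^{q+1}.\tag{13}$$

We use two forms of the Burkholder–Rosenthal inequality [16]. Let $M$ be a martingale starting at zero, with increments $d_j$ and predictable variation $\langle M\rangle$. Let $Y_j\ge0$ be adapted. For $q\ge1$,
$$\mathbb E\max_k|M_k|^q\lesssim\mathbb E\langle M\rangle^{q/2}+\mathbf 1_{\{q>2\}}\sum_j\mathbb E|d_j|^q,\tag{14}$$
$$\mathbb E\Big(\sum_jY_j\Big)^q\lesssim\mathbb E\Big(\sum_j\mathbb E[Y_j\mid\text{past}]\Big)^q+\sum_j\mathbb EY_j^q.\tag{15}$$

### A.2 Proof of Lemma 4

Similar weight estimates appear in [1, 2]. Linearizing Assumption 4 gives $|e^{-tA}|\le C_ee^{-\rho t}$. In the equivalent norm $\sup_{t\ge0}e^{\rho t}|e^{-tA}v|$, the matrix $I-\gamma_kA$ has norm at most $e^{-\rho\gamma_k}(1+C\gamma_k^2)$. Since $\sum\gamma_k^2<\infty$,
$$|\Pi_{k,n}|\lesssim e^{-\rho(t_n-t_k)}.$$
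This bounds $\iota_n$ in both settings.

*Last iterate.* The last display and the identity $D_k=(\gamma_k/\gamma_{k+1})D_{k+1}(I-\gamma_{k+1}A)$ give (10) with $\delta_0=\rho\gamma_1-1$. For $k\ge n/4$ and large $n$, the inverse of $\Pi_{k+1,n}$ is bounded. This gives (9), and hence (8) with $w_j=Cn^{-1/2}$. Also,
$$\Sigma_{n+1}=\tfrac{n+1}n\big[(I-\gamma_nA)\Sigma_n(I-\gamma_nA)^\top+\gamma_n\Gamma\big].$$
The constant sequence $\Sigma$ satisfies this recursion up to $O(n^{-2})$. Therefore
$$|\Sigma_n-\Sigma|\lesssim\sum_{k\le n}k^{-2}(k/n)^{2\rho\gamma_1-1}\lesssim1/n.$$

*Average.* For $k\ge\bar n$, telescoping gives
$$\sqrt{n-\bar n}\,AD_k=I-\Pi_{k+1,n+1}+\theta_k,\qquad \theta_k=\sum_{i=k+1}^n(\gamma_k-\gamma_i)A\Pi_{k+1,i}=O\Big(\frac1{n\gamma_n}\Big).\tag{16}$$
For $k<\bar n$,
$$D_k=\frac{\gamma_k}{\gamma_{\bar n}}D_{\bar n}\Pi_{k+1,\bar n+1},\qquad |D_k|\lesssim n^{-1/2}\,\frac kn\,e^{-\rho(t_{\bar n}-t_k)/2}.\tag{17}$$
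Summing $D_k\Gamma D_k^\top$ gives the covariance estimate. From (7),
$$|D_{k+1}-D_k|\lesssim\gamma_k|D_{k+1}|+\gamma_kn^{-1/2}\mathbf 1_{\{k\ge\bar n\}},$$
so (10) holds with $\delta_0=1$.

Take $w_j=Cn^{-1/2}(1\wedge\gamma_n(n-j))$. Then $|D_j|\le w_j$. If $\gamma_n(n-k)\le c$ with $c$ small, then $\sqrt{n-\bar n}\,D_k/(\gamma_k(n-k))$ is within $1/2$ of $I$. This proves (8) when $\gamma_n(n-j)\le c$.

If $k\ge\bar n$ and $\gamma_n(n-k)\ge C$ with $C$ large, then $\sqrt{n-\bar n}\,AD_k$ is within $1/2$ of $I$ by (16). This proves (8) when $\gamma_n(n-j)\ge2C$. The intermediate range follows because the sum in (8) is monotone in $j$. ∎

### A.3 Proof of Theorems 5 and 6

Suppose first that (L) holds and $n^{p/2}\Lambda_n$ is unbounded. This sequence then tends to infinity. Proposition 1 with $q=p$ gives $\mathcal W_p\le\|y_n\|_p+C\lesssim\varepsilon_n$.

Otherwise Lemma 2 applies. By (10), $V\lesssim\sqrt n\gamma_n$. Also $\Lambda_n\ge n^{1-\beta}$, and in setting (PR) we have $n^{-1/2}\log n\lesssim\sqrt n\gamma_n$. Write $y$ for $y_n$ or $\bar y_n$. Then (6), Lemmas 2 and 4, and Proposition 3 give
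$$\mathcal W_p\big(y,\mathcal N(0,\Sigma_n)\big)\lesssim\varepsilon_n.\tag{18}$$
The matrix square root is Lipschitz near a positive definite matrix. So the covariance estimates in Lemma 4 complete the proof. ∎

## Appendix B. Moment and Remainder Bounds

### B.1 Tracking the mean flow

Put $\bar R_s=1\wedge\gamma_sR_s$.

**Lemma 9.** Fix $T>0$, and let $s<s'$ satisfy $t_{s'}-t_s\le T$. There is an $\mathcal H_{s'}$-measurable $\eta\in[0,1]$ such that
$$|x_k|\le C_ee^{-\rho(t_k-t_s)}|x_s|+C_T(1+|x_s|)(\bar R_s+\eta)\qquad(s\le k\le s'),$$
and $\mathbb E[\eta^q\mid\mathcal H_s]\le C_{T,q}(\gamma_s^{q/2}+\gamma_s^{\beta-1})$ for every $q\ge1$.

*Proof.* In this window $\gamma_k\asymp\gamma_s$ and $s'-s\lesssim1/\gamma_s$. Define
$$\tilde x_k=\Phi_{t_k-t_s}(x_s),\qquad g_k(\xi)=\gamma_k\,\frac{F(\tilde x_k,\xi)-\bar F(\tilde x_k)}{1+|x_s|}.$$
The functions $g_k$ are $\mathcal H_s$-measurable and $\pi$-centered. They satisfy $|g_k|\lesssim\gamma_s$ and $|g_{k+1}-g_k|\lesssim\gamma_s^2$.

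Since $\tilde x_{k+1}=\tilde x_k-\gamma_k\bar F(\tilde x_k)+O(\gamma_k^2|x_s|)$, Grönwall's inequality gives
$$|x_k-\tilde x_k|\lesssim(1+|x_s|)(\gamma_s+N^*),\qquad N^*=\max_{k\le s'}\Big|\sum_{i=s}^{k-1}g_i(\xi_i)\Big|\lesssim1.$$

Let $U=\sum_{s\le j<s'}(1\wedge\gamma_s\tau_j)^2$. Let $S_j$ be the sum of $g_j$ over $\omega_j$, multiplied by $\mathbf 1\{\gamma_s\tau_j<1\}$. Then
$$|\mathbb E[S_j\mid\mathcal H_j]|\lesssim\gamma_s\mathbb E[\tau;\gamma_s\tau\ge1]\lesssim\gamma_s^2.$$
Let $M^*$ be the maximal norm of the martingale with increments $I_j(S_j-\mathbb E[S_j\mid\mathcal H_j])$, $s\le j<s'$.

Suppose $U<1$, so that no $S_j$ is truncated. The cycle already running at time $s$ contributes $O(\bar R_s)$ to $N^*$. Replacing each completed cycle by $S_j$ costs $O(U)$ in total. A final incomplete cycle contributes $O(\sqrt U)$. Hence
$$N^*\lesssim\bar R_s+\gamma_s+\sqrt U+M^*.$$
This also holds when $U\ge1$, because $N^*\lesssim1$.

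Take $\eta=1\wedge(\gamma_s+\sqrt U+M^*)$. For $q\ge2$, (14) and (15) give
$$\mathbb E[\eta^q\mid\mathcal H_s]\lesssim\gamma_s^{q/2}+\gamma_s^{-1}\mathbb E(1\wedge\gamma_s\tau)^q\lesssim\gamma_s^{q/2}+\gamma_s^{(q\wedge\beta)-1}.$$
This suffices since $q-1\ge q/2$. For $q<2$, use the case $q=2$ and Jensen's inequality. ∎

### B.2 Proof of Proposition 1

Put $\chi(u)=u^p\wedge u^q$, $v_n=\mathbb E\chi(|x_n|)$ and $\Psi_n=n^{-q/2}+\Lambda_n$. We use
$$\chi(u+u')\le2^q(\chi(u)+\chi(u')),\qquad \chi(\theta u)\le\theta^p\chi(u)\ \ (0\le\theta\le1),\qquad u^p\le1+\chi(u).$$

Fix a large $M$ and let $s=\lceil n/M\rceil$. Lemma 9 gives
$$\chi(|x_n|)\le C_0M^{-p\rho\gamma_1}\chi(|x_s|)+C_M\big[\bar R_s^q+\eta^q+(\bar R_s^p+\eta^p)\chi(|x_s|)\big],$$
where $C_0$ does not depend on $M$. By (13) and Lemma 9,
$$\mathbb E[\bar R_s^q+\eta^q]\le C_M\Psi_n,\qquad \mathbb E[\eta^p\chi(|x_s|)]=o(1)\,v_s.$$

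If $\bar R_s>\epsilon$, then $\tau_j>\epsilon s/\gamma_1$ for some $j<s$. Apply (11) from time $j$, and use that $\tau_j$ and $x_j$ are independent:
$$\mathbb E[\bar R_s^p\chi(|x_s|)]\le\epsilon^pv_s+C_\epsilon s^{-\beta}\sum_{j<s}(s/j)^\alpha(1+v_j).$$
Choosing $\epsilon$ small in terms of $M$, we obtain for large $n$
$$v_n\le2C_0M^{-p\rho\gamma_1}v_s+C_M'\Psi_n+C_M'n^{\alpha-\beta}\sum_{j<n}j^{-\alpha}v_j.\tag{19}$$

The sequence $n^p\Psi_n$ is comparable to a nondecreasing one, by the stated orders of $\Lambda_n$. So $\Psi_s\le C_1M^p\Psi_n$, with $C_1$ independent of $M$. Since $\rho\gamma_1>1$, we can fix $M$ so that the first term in (19) is at most $B_n\Psi_n/4$, where $B_n=\max_{j<n}v_j/\Psi_j$.

Next choose $j_0$ so that, for every $n$,
$$C_M'\sum_{j_0\le j<n}j^{-\alpha}\Psi_j\le\frac14\sum_{j\le n}j^{-\alpha}.$$
For $\alpha<\beta$ this is possible because $\Psi_j\to0$. For $\alpha\ge\beta$ it is possible because $j^{-\alpha}\Psi_j\lesssim j^{-\beta}$ is summable.

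The terms with $j<j_0$ in (19) contribute $O(\Lambda_n)$. Thus $v_n/\Psi_n\le B_n/2+C$ for large $n$, and $B_n$ is bounded. ∎

### B.3 The quadratic remainder

Assume the hypotheses of Lemma 2. Then $\sup_k\|x_k\|_p<\infty$. Put $e_s=\sqrt s\,\varepsilon_s$, which is comparable to a nondecreasing sequence. Let $\vartheta=1\wedge(\beta-p)_+$. We have
$$\mathbb E\min\{\gamma_k\tau^2,\tau,s\}^p\lesssim\gamma_k^\vartheta s^{(p-\beta)_+},\qquad s\gamma_s^\vartheta s^{(p-\beta)_+}\lesssim e_s^p.\tag{20}$$
For $p<\beta$, the first bound follows from $\tau^p(1\wedge\gamma_k\tau)^p\le\gamma_k^\vartheta\tau^{p+\vartheta}$. For $p\ge\beta$, it follows from $(\tau\wedge s)^p\le s^{p-\beta}\tau^\beta$. The second bound uses the three terms of $e_s$ in the cases $\vartheta=1$, $0<\vartheta<1$ and $\vartheta=0$, respectively. In the middle case we use $\gamma_s\lesssim s^{-1/2}$.

**Lemma 10.** Let $\mathcal Q_s=\sum_{s\le k<2s}|x_k|\wedge|x_k|^2$. Then $\|\mathcal Q_s\|_p\lesssim e_s$. If $p\ge2$, then also $\sum_{s\le k<2s}\mathbb E|x_k|^p\lesssim s\gamma_s$.

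*Proof.* In setting (L), apply Proposition 1 with $q=2p$ and with $q=p$.

In setting (PR), the iterates are uniformly bounded. Choose $T>0$ with $C_ee^{-\rho T}\le1/4$. Set $n_0=1$ and $n_{i+1}=\min\{k:t_k-t_{n_i}\ge T\}$. Then $n_{i+1}-n_i\asymp1/\gamma_{n_i}$ and $\gamma_{n_i}/\gamma_{n_{i+1}}\to1$. There are $O(s\gamma_s)$ indices with $n_i<2s$.

Lemma 9 gives $|x_{n_{i+1}}|^2\le|x_{n_i}|^2/8+C(\bar R_{n_i}^2+\eta_i^2)$, and the same bound inside the window with a constant in place of $1/8$. Dividing by the step size and summing yields
$$\sum_{k<2s}|x_k|^2\lesssim1+\sum_{n_i<2s}\frac{\eta_i^2}{\gamma_{n_i}}+\sum_{n_i<2s}\frac{\bar R_{n_i}^2}{\gamma_{n_i}}.$$

Each term of the first sum has conditional mean $O(1)$. The $p$th moments of these terms add up to $O(s\gamma_s+s\gamma_s^{\beta-p})$, which is $O(e_s^p)$ by (20). By (15), this sum has $L_p$ norm $O(e_s)$.

For the second sum, suppose $R_{n_i}>0$, and let $j$ be the start of the cycle running at $n_i$. Then
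$$\bar R_{n_i}^2/\gamma_{n_i}\lesssim(1\wedge\gamma_j\tau_j)\min\{n_{i+1}-n_i,\,R_{n_i}\}.$$
The minimum counts the times of window $i$ that belong to this cycle. So the second sum is at most $C\sum_{j<2s}\min\{\gamma_j\tau_j^2,\tau_j,s\}$. This has mean $O(s\gamma_s)$. Its $L_p$ norm is $O(e_s)$ by (15), (20) and $\sum_{j<2s}\gamma_j^\vartheta\lesssim s\gamma_s^\vartheta$.

We have also shown that $\sum_{k<2s}\mathbb E|x_k|^2\lesssim s\gamma_s$. Boundedness then gives the last assertion. ∎

### B.4 Proof of Lemma 2

Let $s<s'\le2s$, and let $E_k$ be deterministic matrices with $|E_k|\le1$ and $|E_{k+1}-E_k|\le\gamma_s$. We claim that
$$\Big\|\sum_{s\le k<s'}E_kh(x_k,\xi_k)\Big\|_p\lesssim e_s.\tag{21}$$
Given (10), summing (21) over dyadic $s<n$ proves the lemma, since $\sum_sn^{-1/2}(s/n)^{\delta_0}e_s\lesssim\varepsilon_n$.

Write $h(x,\xi)=(\bar F(x)-Ax)+G(x,\xi)$. Lemma 10 handles the first part. The function $G$ is $2L$-Lipschitz in $x$, vanishes at $x=0$, and is $\pi$-centered. By (11), $1+|x_k|\lesssim1+|x_j|$ for $s\le j\le k\le s'$. We split the sum involving $G$ into four pieces.

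*The cycle running at $s$.* Its contribution is $O((R_s\wedge s)(1+|x_s|))$. Decomposing by its start $j$ and using (11), we bound the $p$th moment by a constant times
$$\sum_{j<s}(s/j)^\alpha\,\mathbb E[(\tau\wedge s)^p;\tau>s-j]\lesssim s^p\Lambda_s+\mathbb E(\tau\wedge s)^{p+1}\lesssim e_s^p.$$
The two terms come from $j\le s/2$ and $j>s/2$.

*A cycle starting at $j\ge s$ with $j+\tau_j>s'$.* There is at most one. It contributes $O((s'-j)(1+|x_j|))$. Its $p$th moment is at most $C\sum_{m\le s}m^p\,\mathbb P(\tau>m)\lesssim e_s^p$.

*Freezing the complete cycles.* On a complete cycle starting at $j$, replace $E_k$ by $E_j$ and $x_k$ by $x_j$. The error is at most $C(1+|x_j|)\min\{\gamma_s\tau_j^2,\tau_j,s\}$. By (15) and (20), the total error has $L_p$ norm $O(e_s)$.

*The frozen cycles.* Let $S_j$ now be the sum of $G(x_j,\cdot)$ over $\omega_j$. It is conditionally centered, and $|S_j|\lesssim|x_j|\tau_j$. It remains to bound
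$$\sum_{s\le j<s'}I_jE_jS_j\mathbf 1\{\tau_j\le s'-j\}.$$
The conditional means are $O(|x_j|\,\mathbb E[\tau;\tau>s'-j])$. Their sum has $L_p$ norm $O(\mathbb E\tau^2)=O(1)$. The centered sum $M$ satisfies
$$\langle M\rangle\lesssim\sum_j|x_j|^2\lesssim(1+|x_s|)\mathcal Q_s.$$
Hence $\|\langle M\rangle^{1/2}\|_p\lesssim1+\|\mathcal Q_s\|_p\lesssim e_s$. For $p>2$, Lemma 10 and (20) bound the last term of (14) by $Cs\gamma_s\mathbb E(\tau\wedge s)^p\lesssim e_s^p$. This proves (21). ∎

## Appendix C. Central Limit Theorem

### C.1 A test function for $\mathcal W_p$

The next lemma lets a Lindeberg argument control $\mathcal W_p$. It gives a test function whose gradient has an envelope that is both small in $L_p$ and Lipschitz. We read $u^0$ as $1$.

**Lemma 11.** Let $Y,Z\in L_p$ and $\Delta=\mathcal W_p(Y,Z)>0$. There are a bounded Lipschitz function $\varphi$ and a $1$-Lipschitz function $u\ge0$ such that
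$$\mathbb E\varphi(Y)-\mathbb E\varphi(Z)\ge\Delta^p/2,\qquad |\nabla\varphi|\le C_pu^{p-1}\ \text{a.e.},\qquad \|u(Z)\|_p\le2\Delta.$$

*Proof.* For bounded continuous $\psi$, put $\psi_K(x)=\inf_v\{\psi(v)+K|x-v|^p\}$. Kantorovich duality [17, Theorem 5.10] says that $\Delta^p=\sup_\psi\{\mathbb E\psi_1(Y)-\mathbb E\psi(Z)\}$. Choose $\psi$ attaining at least $\Delta^p/2$, and set $\varphi=\psi_{2^p}$. Since $\psi_1\le\varphi\le\psi$, the first claim holds.

Let $\hat x$ attain the infimum defining $\varphi(x)$. The distance $|x-\hat x|$ is uniformly bounded. So $\varphi$ is Lipschitz, and $|\nabla\varphi(x)|\le p2^p|x-\hat x|^{p-1}$ almost everywhere. For all $y,v$,
$$\psi(\hat x)+2^p|x-\hat x|^p\le\psi(v)+2^p|x-v|^p,$$
$$\psi_1(y)\le\psi(\hat x)+2^{p-1}\big(|y-x|^p+|x-\hat x|^p\big).$$
Put $g(y,v)=\psi(v)-\psi_1(y)+|y-v|^p\ge0$. Adding the two inequalities gives
$$|x-\hat x|^p\lesssim g(y,v)+|y-v|^p+|x-v|^p.$$
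Therefore $|x-\hat x|\lesssim u(x)$, where
$$u(x)=\inf_{y,v}\big\{g(y,v)^{1/p}+|y-v|+|x-v|\big\}.$$
This function is $1$-Lipschitz. Under an optimal coupling, $\mathbb Eg(Y,Z)\le\Delta^p/2$ and $u(Z)\le g(Y,Z)^{1/p}+|Y-Z|$. This proves the last claim. ∎

### C.2 Replacing one cycle at a time

Put $w=n^{-1/2}$, and set $D_k=0$ for $k\ge n$. Define
$$B_j=\sum_{k\ge j}D_k\Gamma D_k^\top,\qquad T_k=k+R_k,\qquad M_k=\sum_{i<T_k}D_if(\xi_i),\qquad Y_k=M_k+B_{T_k}^{1/2}z.$$
Then $Y_1\sim\mathcal N(0,\Sigma_n)$, and $Y_n$ is the sum to be approximated. Index the states of a cycle from $0$, and let
$$X_j=\sum_{i<\tau_j}D_{j+i}f(\omega_j(i)),\qquad H_j=B_j-B_{j+\tau_j}.$$
Thus $M_{j+1}=M_j+I_jX_j$.

Call $\omega_j$ *short* if $\tau_j\le c_1\sqrt{n-j}$. Since $|H_j|\lesssim w_j^2\tau_j$, condition (8) lets us fix $c_1\le1/4$ so that $H_j\preceq B_j/2$ for short cycles. Set
$$K_j=\tfrac16\,\mathbb E\big[X_j^{\otimes3}-3X_j\otimes H_j;\ \text{short}\big].$$

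Let $\varphi$ be bounded and Lipschitz with $|\nabla\varphi|\le u^{p-1}$, where $u\ge0$ is $1$-Lipschitz. Write
$$\varphi_j(y)=\mathbb E\varphi(y+B_j^{1/2}z),\qquad u_j(y)=\|u(y+B_j^{1/2}z)\|_p,\qquad \sigma_j=w_j\sqrt{n-j}.$$
Gaussian integration by parts and Hölder's inequality give
$$|\nabla^l\varphi_j|\lesssim\sigma_j^{1-l}u_j^{p-1}\qquad(l\ge1,\ j<n).\tag{22}$$
We also have $|\varphi(y')-\varphi(y)|\le|y'-y|(u(y)+|y'-y|)^{p-1}$. Splitting off an independent $\mathcal N(0,H_j)$ vector gives, for every cycle,
$$|\varphi_{j+\tau_j}(y+X_j)-\varphi_j(y)|\lesssim\zeta\,(u_j(y)+\zeta)^{p-1},\qquad \zeta=w_j(\tau_j\wedge n).\tag{23}$$

**Lemma 12.** If $\|u(Y_k)\|_p\le\Delta$ for all $k\le n$, then for all $k\le n$,
$$\Big|\mathbb E\varphi(Y_k)-\mathbb E\varphi(Y_1)-\sum_{j<k}\mathbb E\big[I_j\langle K_j,\nabla^3\varphi_j(M_j)\rangle\big]\Big|\lesssim\mathcal A\Delta^{p-1}+\mathcal B,$$
where
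$$\mathcal A=V+w\,\mathbb E[\tau^2(\tau\wedge\sqrt n)],\qquad \mathcal B=w^p\,\mathbb E[(\tau\wedge n)^p(\tau^2\wedge n)].$$

*Proof.* Telescoping gives
$$\mathbb E\varphi(Y_k)-\mathbb E\varphi(Y_1)=\sum_{j<k}\mathbb E\big[I_j\big(\varphi_{j+\tau_j}(M_j+X_j)-\varphi_j(M_j)\big)\big].$$
Condition on $\mathcal H_j$, and write $y=M_j$ and $m=n-j$. If the cycle is not short, use (23). If it is short, expand the function
$$t\mapsto\mathbb E_z\,\varphi\big(y+tX_j+(B_j-t^2H_j)^{1/2}z\big)$$
on $[0,1]$. Its first three derivatives at $0$ are
$$\langle X_j,\nabla\varphi_j(y)\rangle,\qquad\langle X_jX_j^\top-H_j,\nabla^2\varphi_j(y)\rangle,\qquad\langle X_j^{\otimes3}-3X_j\otimes H_j,\nabla^3\varphi_j(y)\rangle.$$
Its fourth derivative involves spatial derivatives of orders $4\le l\le8$, with coefficients $O(\zeta^l)$. The covariance stays above $B_j/2$, and $\zeta\le\sigma_j$. The $L_p$ norm of $u$ at the interpolated point is at most $u_j(y)+C\zeta$. As in (22), the Taylor remainder is therefore $O(\zeta^4\sigma_j^{-3}(u_j(y)+\zeta)^{p-1})$.

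Let $\delta_j=\sum_{i<\tau_j}|D_{j+i}-D_j|$ on short cycles, and $\delta_j=0$ otherwise. Then $\sum_j\mathbb E\delta_j\le V\mathbb E\tau^2$. On short cycles,
$$|X_j-D_jS|+\sigma_j^{-1}\big|X_jX_j^\top-H_j-D_j(SS^\top-\tau_j\Gamma)D_j^\top\big|\lesssim\delta_j,$$
where $S$ is the sum of $f$ over $\omega_j$. Both $S$ and $SS^\top-\tau_j\Gamma$ have mean zero. So the first two Taylor terms contribute at most a constant times
$$\big(\mathbb E\delta_j+wm^{-1/2}\,\mathbb E[\tau^2;\tau>c_1\sqrt m]\big)\,u_j(y)^{p-1}.$$

Altogether, the error at index $j$ is at most a constant times
$$\Big(\mathbb E\delta_j+w\,\mathbb E\Big[\frac{\tau^2}{m^{1/2}}\wedge\frac{\tau^4}{m^{3/2}}\Big]\Big)u_j(y)^{p-1}+w^p\,\mathbb E\Big[(\tau\wedge n)^p\Big(1\wedge\frac{\tau^3}{m^{3/2}}\Big)\Big].$$
We have $\mathbb E[I_ju_j(M_j)^{p-1}]\le\Delta^{p-1}$. Summed over $m\le n$, the two minima involving $m$ are $O(\tau^2(\tau\wedge\sqrt n))$ and $O(\tau^2\wedge n)$. ∎

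### C.3 Proof of Proposition 3

Let $\Delta=\max_{k\le n}\mathcal W_p(Y_k,Y_1)$, attained at $k_*$. We may assume $\Delta>0$. Apply Lemma 11 to $Y_{k_*}$ and $Y_1$. Since $u$ is $1$-Lipschitz, $\|u(Y_k)\|_p\le3\Delta$ for every $k$. Lemma 12 gives
$$\Delta^p\lesssim\mathcal A\Delta^{p-1}+\mathcal B+|\mathcal T|,\qquad \mathcal T=\sum_{j<k_*}\mathbb E\big[I_j\langle K_j,\nabla^3\varphi_j(M_j)\rangle\big].\tag{24}$$
The moment assumption on $\tau$ gives
$$\mathcal A\lesssim V+w+n^{1-\beta/2},\qquad \mathcal B\lesssim w^p+n^{1-\beta/2}+n^{p/2+1-\beta}.$$
The three terms for $\mathcal B$ cover $\beta\ge p+2$, $p\le\beta<p+2$ and $\beta<p$, respectively. By (22),
$$|\mathcal T|\lesssim w\Delta^{p-1}\sum_{m\le n}\frac{\mathbb E[\tau^3;\tau\le\sqrt m]}m\lesssim(w\log n+n^{1-\beta/2})\Delta^{p-1}.\tag{25}$$
Young's inequality now proves the first assertion.

*Removing the logarithm.* If $\beta<p+2$, the term $w\log n$ is absorbed by $n^{-(\beta-2)/(2p)}$. So assume (9) and $\beta\ge p+2$. We may take $w_j=Cw$. Then
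$$\mathcal A\lesssim V+w,\qquad\mathcal B\lesssim w^p,\qquad|K_j|\lesssim w^3,\qquad\sup_k\|R_k\|_p<\infty.$$
Put $\Delta'=\Delta+w$. By (24), it suffices to prove $|\mathcal T|\lesssim(V+w)\Delta'^{\,p-1}$.

For dyadic $1\le m\le n/2$, let
$$J_m=\{j<k_*:m<n-j\le2m\},\qquad\sigma=w\sqrt m.$$
By the termwise bound in (25), indices outside these blocks contribute $O(w\Delta^{p-1})$.

Let $V_m$ be the variation of $D_k$ over $m/2\le n-k\le2m$. For $j,j'\in J_m$,
$$|K_j-K_{j'}|\lesssim w^2V_m+w^3\,\mathbb E\big[\tau^3;\,c_1\sqrt m<\tau\le c_1\sqrt{2m}\big].$$
Since $m\sigma^{-2}=w^{-2}$, replacing $K_j$ by one of its values on each block costs $O((V+w)\Delta^{p-1})$ in total.

Fix $m$ and put $N=n-m$. Let $g=\partial^3\varphi_N$ be any third partial derivative. By (22),
$$|g|\lesssim\sigma^{-2}u_N^{p-1},\qquad|\nabla g|\lesssim\sigma^{-3}u_N^{p-1},$$
and $u_N$ is $1$-Lipschitz. Repeat the construction of C.2 with terminal time $N$, calling the interpolating variables $Y_k'$. Condition (8) holds for this terminal time by (9).

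For $k\le N$, add an independent $\mathcal N(0,B_N)$ vector to $Y_k'$. The result can be coupled with $Y_k$ within $Cw\|R_k\|_p$ in $L_p$, since the two differ only through the indices $N\le i<T_k$. Hence $\|u_N(Y_k')\|_p\lesssim\Delta'$.

In the new construction, the smoothing of $g$ at index $j\le N$ is $\partial^3\varphi_j$. In particular, $|\mathbb Eg(Y_1')|=|\partial^3\varphi_1(0)|\lesssim\Delta^{p-1}$. Apply Lemma 12 to a multiple of $g$. Its third-order terms now involve $\nabla^6\varphi_j$, and $\sum_{j<N}w^3\sigma_j^{-5}\lesssim w\sigma^{-3}$. Thus
$$|\mathbb Eg(Y_k')|\lesssim\big(1+\sigma^{-3}(V+w)\big)\Delta'^{\,p-1}\qquad(k\le N).\tag{26}$$

Let $G_k=\mathbb E[g(Y_k')\mid\mathcal H_k]$. If $I_k=1$, then $G_k=\partial^3\varphi_k(M_k)$. If $I_k=0$, then $G_{k+1}=G_k$. Recursion (12) gives
$$\mu\,\mathbb E[I_kG_k]=\mathbb EG_k+\mathbb E[R_{k+1}G_{k+1}-R_kG_k]-\mathbb E[R_{k+1}(G_{k+1}-G_k)].$$
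Hölder's inequality gives $\mathbb E|R_kG_k|\lesssim\sigma^{-2}\Delta'^{\,p-1}$. By (23) and $\mathbb E\tau^{p+1}<\infty$, the last term is $O(w\sigma^{-3}\Delta'^{\,p-1})$. Summing over $J_m$ and using (26), we obtain
$$w^3\Big|\sum_{k\in J_m}\mathbb E[I_k\partial^3\varphi_k(M_k)]\Big|\lesssim\Big(w^3m+\frac{V+w}{\sqrt m}\Big)\Delta'^{\,p-1}.$$
The sum over dyadic $m\le n/2$ is $O((V+w)\Delta'^{\,p-1})$, as required. ∎

## Appendix D. Proof of Theorem 7

The chain has $\mathbb E\tau^{\beta'}<\infty$ for every $\beta'<\beta$. The upper bounds follow from Theorems 5 and 6 by letting $\beta'\uparrow\beta$. It remains to give an example for each term in (2) and (4). A recursion with expansion rate $0$ also has every positive expansion rate.

Let $b(\xi)=1-\mu\mathbf 1_{\mathcal C}(\xi)$. Every example has $x_1=0$ and $f=b$. Then $S=\tau-\mu$ and $\Gamma=\operatorname{Var}(\tau)/\mu>0$. Write $y$ for either output and $Z$ for its Gaussian reference. For every $t>0$,
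$$\mathcal W_p(y,Z)^p\ge(t/2)^p\big[\mathbb P(|y|\ge t)-\mathbb P(|Z|\ge t/2)\big].\tag{27}$$

For large $n$, the scalar weights are nonnegative beyond a fixed index. They satisfy $D_k\gtrsim n^{-1/2}$ on $[n/2,7n/8]$. With $X_j$ as in C.2, the identity $\mathbb ES=0$ and (10) give
$$\sum_j|\mathbb EX_j|\lesssim V+n^{-1/2}\lesssim\sqrt n\gamma_n,\qquad\mathbb EX_j^2\lesssim1/n.\tag{28}$$

### D.1 A late excursion

Take $F(x,\xi)=\rho x-b(\xi)$. The iterates are bounded, and $y=\sum_jI_jX_j$. Let $\ell\le n/8$. For $j\in[n/2,3n/4]$, consider the event
$$E_j=\Big\{I_j=1,\ \ \Big|\sum_{i<j}I_iX_i\Big|\le C_2,\ \ \tau_j>\ell,\ \ \Big|\sum_{i>j}I_iX_i\Big|\le C_2\Big\}.$$
By (28), the first sum has bounded second moment. So does the second, conditionally on $\mathcal H_{j+1}$. The elementary renewal theorem gives $\sum_j\mathbb P(I_j=1)\asymp n$ over this range of $j$.

Put $\nu=n\mathbb P(\tau>\ell)$. For large $C_2$, Chebyshev's inequality gives $\sum_j\mathbb P(E_j)\gtrsim\nu$. The number of events $E_j$ that occur has second moment at most $\nu+\nu^2$, since the $\tau_j$ are independent. On $E_j$ we have $y\ge c\ell/\sqrt n-C$. By Cauchy–Schwarz,
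$$\mathbb P\big(y\ge c\ell/\sqrt n-C\big)\gtrsim1\wedge n\mathbb P(\tau>\ell).$$
Apply (27) with $\ell=\sqrt n\log n$ and with $\ell=n/8$. In both cases the Gaussian probability is smaller than every power of $n$. Hence
$$\mathcal W_p\ge n^{-\frac{\beta-2}{2p}+o(1)}\qquad\text{and}\qquad\mathcal W_p\ge n^{\frac12-\frac{\beta-1}p+o(1)}.$$

### D.2 An expanding first excursion

For $\kappa>0$, take
$$F(x,\xi)=\rho x-b(\xi)\big(1+(\rho+\kappa)x\big).$$
Then $\bar F(x)=\rho x$. Off $\mathcal C$ we have $F=-\kappa x-1$, and on $\mathcal C$ the slope is positive. For large $k$, it follows that $|x_{k+1}|\le(1+\kappa\gamma_k)|x_k|+\mu\gamma_k$. So $\kappa$ is an expansion rate.

On the event $\{\tau_1\ge n\}$, which has probability $n^{-\beta+o(1)}$,
$$x_k=\kappa^{-1}\Big(\prod_{i<k}(1+\kappa\gamma_i)-1\Big)\qquad(k\le n).$$
If $a=1$, then $y_n\gtrsim n^{1/2+\kappa\gamma_1}$ on this event. So (27) gives the fourth term of (2). If $a<1$, then $\bar y_n\ge\exp(cn^{1-a})$ on this event, and (27) proves assertion 3.

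### D.3 Nonlinear bias

For a large constant $K$, take
$$F(x,\xi)=2\rho x+\rho\,(|x|\wedge Kx^2)-b(\xi).$$
The ratio $\bar F(x)/x$ lies in $[\rho,3\rho]$. So Assumption 4 holds and the iterates are bounded. The constants below do not depend on $K$.

Let $N=\lfloor n^a/8\rfloor$ and $k\in[n/2,3n/4]$. Summing $b(\xi_i)=(x_{i+1}-x_i)/\gamma_i+\bar F(x_i)$ by parts gives
$$\Big|\sum_{i=k}^{k+N-1}b(\xi_i)\Big|\lesssim N(|x_k|+|x_{k+N}|)+\sum_{i=k}^{k+N}|x_i|.$$
Shifting the window on the left to start at $T_k$ changes the sum by $O(R_k)$. The renewal CLT and (13) therefore show that the left side has mean at least $c\sqrt N$ for large $n$.

Averaging over $k$, we find that the average of $\mathbb E|x_i|$ over $[n/2,7n/8]$ is at least $c\sqrt{\gamma_n}$. The function $u\mapsto Ku^2/(1+Ku)$ is increasing, convex and at most $u\wedge Ku^2$. By Jensen's inequality, the average of $\mathbb E[|x_i|\wedge Kx_i^2]$ is at least $cK\gamma_n$ for large $n$.

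Now take expectations in (6). The finitely many negative weights contribute $O(n^{-1/2})$. With (28), this gives
$$\mathcal W_p\ge|\mathbb Ey|\ge(cK-C)\sqrt n\,\gamma_n.$$
For large $K$, we obtain the exponent $1/2$ in (2) and the exponent $a-1/2$ in (4).

### D.4 Covariance error of the average

It remains to treat the case where $1-a$ is strictly the smallest term in (4). Use the linear example of D.1. We compute $\sum_k(n-\bar n)\rho^2D_k^2-(n-\bar n)$ from (16) and (17), in units of $1/(\rho\gamma_n)$.

- The indices $k<\bar n$ contribute $2^{-a}/2+o(1)$.
- The terms $-2\Pi_{k+1,n+1}+\Pi_{k+1,n+1}^2$ contribute $-3/2+o(1)$.
- We have $\theta_k\sim a/(\rho k\gamma_k)$ when $\gamma_n(n-k)\to\infty$. So the terms $2\theta_k$ contribute $2(1-2^{-a})+o(1)$.
- The remaining terms contribute $o(1)$.

Therefore
$$\frac{\Sigma_n}{\bar\Sigma}-1=\frac{1-3\cdot2^{-a}+o(1)}{\rho\,n\gamma_n},$$
and $1-3\cdot2^{-a}<0$. The distance between $\mathcal N(0,\Sigma_n)$ and $\mathcal N(0,\bar\Sigma)$ thus has order $n^{a-1}$. By (18), applied with $\beta'$ close to $\beta$, the distance from $\bar y_n$ to $\mathcal N(0,\Sigma_n)$ is $o(n^{a-1})$. The triangle inequality completes the proof. ∎
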